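# A short proof that LP-type problems with a subsystem oracle are solvable in deterministic linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chazelle and Matoušek showed that an LP-type problem with $n$ constraints and combinatorial dimension at most $D$, given by a unit-cost violation test and a subsystem oracle of dimension at most $D$, can be solved deterministically in time $O(D)^{7D}(\log D)^D\,n$. We give a short, self-contained proof under the same hypotheses, with $4D$ in place of $7D$. We keep the recursion of Clarkson and Chan, but choose the sample by a one-pass rule whose analysis consists of a single invariant. As a corollary we recover Chan's bound of $d^{3d+o(d)}n$ arithmetic operations for linear programming in $R^d$.

**Keywords:** linear programming, LP-type problem, derandomization, potential function

## 1 Introduction

A *linear program* asks for the minimum of a linear function over the intersection of $n$ halfspaces in $R^d$. We are interested in deterministic algorithms that take time $C(d)n$, and in how little is needed to obtain $C(d)=d^{O(d)}$. Time is measured on the real RAM, so arithmetic operations and comparisons have unit cost.

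Linear time for every fixed $d$ was first achieved by Megiddo [Meg84], with a doubly exponential $C(d)$. Clarkson [Cla86] and Dyer [Dye86] lowered it to $2^{O(d^2)}$. Chazelle and Matoušek [CM96] reached $d^{7d+o(d)}$ by derandomizing a sampling algorithm of Clarkson [Cla95]. Their main theorem covers every LP-type problem, in the sense of Sharir and Welzl [SW92], that has a violation test and a subsystem oracle. Its proof computes $\varepsilon$-approximations by low-discrepancy colorings and a schedule of merging and halving steps, and then extracts an $\varepsilon$-net by greedy covering.

The simplest earlier proof we know is that of Chan's first algorithm for linear programming in [Cha18]. He saw that the sample may contain a small constant fraction of all constraints. One can therefore cut the input into blocks of constant size and take the union of greedy $\varepsilon$-nets of the blocks. This gives $C(d)=d^{3d+o(d)}$, and with further ideas he obtains $O(d)^{d/2}(\log d)^{3d}$. For linear programming itself, a recent preprint [SP26] announces a strongly polynomial algorithm; we have not checked it and do not use it.

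We prove the theorem of Chazelle and Matoušek in its full abstract form, without relying on any outside result. The outer loop is Clarkson's, in the version of [CM96] that keeps one sample throughout. The blocks and the linear-size sample are Chan's. Within a block, we simply keep one constraint out of each group of $q$. The choice is guided by the weight function that Erdős and Selfridge [ES73] and Beck [Bec82] devised for positional games.

Most of the saving over [CM96] is already due to Chan. Relative to his proof, we remove the threshold between large and small sets, the resulting covering problem, and the estimate of when the greedy algorithm stops. Our sample has a size fixed in advance and is found in one pass, and its quality follows because one sum never increases. This gain is modest and is confined to one step. The two proofs have the same outline and similar length, and we have not found a proof with fewer main steps.

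Section 2 gives the selection rule, and Section 3 proves the theorem. Section 4 treats applications and is not needed for that proof. Constants hidden by $O()$ are absolute, and logarithms are binary.

## 2 Choosing the sample

We want a small subset of a set $A$ that can be avoided only by small members of a given list of sets.

**Lemma 2.1** *Given a list of $N\ge1$ subsets of a nonempty finite set $A$ and an integer $q\ge 1$, one can find in time $O(N|A|)$ a set $S\subseteq A$ of size $\lceil |A|/q\rceil$ such that every listed set disjoint from $S$ has at most $q\log N$ elements.*

**Proof:** Cut $A$ into $\lceil |A|/q\rceil$ nonempty groups of at most $q$ elements. Give every listed set $R$ the weight $\mu(R)=1$. The *load* of an element is the total current weight of the sets containing it.

For each group $Q$ in turn, put into $S$ an element $s\in Q$ of largest load, say $\lambda$. Reset the weight of every set containing $s$ to zero, and multiply the weight of every other set $R$ by $1+|R\cap Q|/q$.

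In this step the sets containing $s$ lose total weight $\lambda$, while the others gain at most

$$\frac1q\sum_R\mu(R)\,|R\cap Q|\;=\;\frac1q\sum_{h\in Q}\operatorname{load}(h)\;\le\;\lambda .$$

So the total weight never exceeds $N$. Since $1+x\ge 2^x$ for $0\le x\le1$, a set $R$ disjoint from $S$ ends with weight at least $2^{|R|/q}$. Hence $|R|\le q\log N$.

Writing down the incidence matrix takes time $O(N|A|)$, and a group $Q$ then takes time $O(N|Q|)$. □

The lists will come from the following device.

**Definition 2.2** *A* subsystem oracle of dimension $D$ *for a family $\mathcal R$ of subsets of $H$ takes a set $A\subseteq H$ of size $m\ge 1$. In time at most $(cm)^{D+1}$ it outputs a list of at most $(cm)^D$ subsets of $A$, among which every set $R\cap A$ with $R\in\mathcal R$ occurs. Here $c\ge1$ is an absolute constant.*

The list may contain repetitions and superfluous sets. Every oracle of dimension at most $D$ in the sense of [CM96] thus qualifies.

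## 3 The deterministic algorithm

An *LP-type problem* consists of a finite set $H$ of *constraints* and a map $w$ from the subsets of $H$ to a linearly ordered set. The following are required for all $F\subseteq G\subseteq H$ and $h\in H$.

**Axiom 1.** (Monotonicity) $w(F)\le w(G)$.

**Axiom 2.** (Locality) If $w(F)=w(G)$ and $w(G\cup\{h\})>w(G)$, then $w(F\cup\{h\})>w(F)$.

A set $B\subseteq H$ is a *basis* if $w$ is smaller on all its proper subsets. It is a *basis for* $G$ if, in addition, $B\subseteq G$ and $w(B)=w(G)$. Every $G$ has one: take a minimal subset with the same value. The largest size of a basis is the *combinatorial dimension*. A constraint $h$ *violates* $B$ if $w(B\cup\{h\})>w(B)$, and $V(B)$ denotes the set of these constraints. To solve the problem is to find a basis for $H$.

Let $D\ge2$ be an upper bound on the combinatorial dimension. Our access to the problem is that of [CM96].

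**Computational assumption 1.** A *violation test*, charged unit cost, takes $B$ and $h$. It reports that $B$ is not a basis, or else tells whether $h$ violates $B$.

**Computational assumption 2.** The family $\{V(B): B\text{ a basis}\}$ has a subsystem oracle of dimension $D$.

The axioms enter only through the following familiar fact, which goes back to Clarkson.

**Lemma 3.1** *Let $B\subseteq G$ be a basis, and let $B^*$ be a basis for $G$. The following are equivalent:*

*(a) $B$ is a basis for $G$;*

*(b) no constraint of $G$ violates $B$;*

*(c) no constraint of $B^*$ violates $B$.*

**Proof:** Monotonicity shows that (a) implies (b), and (b) clearly implies (c). Assume (c), and add the elements of $B^*$ to $B$ one at a time. By the two axioms, no addition changes the value. Thus $w(G)\ge w(B)=w(B\cup B^*)\ge w(B^*)=w(G)$, which gives (a). □

We fix the group size $q$ and the block size $b$ by

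$$q=8(D+1),\qquad L=\lceil\log(cq)\rceil,\qquad b=q^4L .$$

Since $L\le cq$, we have $cb\le(cq)^5$. The length $N$ of the oracle's list for at most $b$ constraints therefore satisfies

$$\log N\le D\log(cb)\le 5DL\le qL. \tag{1}$$

The following procedure returns a basis for a nonempty set $G\subseteq H$. We write $n=|G|$.

**Procedure** `Solve`$(G)$

**Step 1.** If $n\le b$, try all subsets of $G$ of size at most $D$, and return one that is a basis violated by no constraint of $G$.

**Step 2.** Cut $G$ into $\lceil n/b\rceil$ blocks of at most $b$ constraints. For each block, call the oracle and apply Lemma 2.1 to its list. Let $S$ be the union of the selected sets.

**Step 3.** Compute $B:=$ `Solve`$(S)$. If no constraint of $G$ violates $B$, return $B$. Otherwise add $V(B)\cap G$ to $S$ and repeat Step 3.

We prove correctness by induction on $n$. Step 1 is correct by Lemma 3.1, so let $n>b$ and fix a basis $B^*$ for $G$.

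Consider a round of Step 3 in which the recursive call returns a basis $B$ for $S$, and $S$ is then enlarged. By Lemma 3.1, $V(B)$ is disjoint from the old $S$ and meets $B^*$. This has two consequences.

(i) The round adds a new element of $B^*$ to $S$.

(ii) The round adds at most $q^2L$ constraints from each block $A$. Indeed, $V(B)\cap A$ is on the list for $A$ and avoids the set selected in $A$, so Lemma 2.1 and (1) apply.

Initially $S$ has at most $b/q=q^3L$ constraints in each block. After at most $D$ such rounds it has at most $q^3L+Dq^2L\le 2b/q$ in each block. There are at most $2n/b$ blocks, so

$$|S|\le\frac{4n}{q}=\frac{n}{2(D+1)}. \tag{2}$$

The induction hypothesis thus applies, one after another, to the first $D+1$ recursive calls. By (i), at most $|B^*|\le D$ of them are followed by an enlargement. So the procedure stops within $D+1$ rounds, and by Lemma 3.1 it returns a basis for $G$.

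We turn to the running time, and first count the work of one call without its recursive calls.

- Step 1 examines at most $\sum_{i\le D}\binom bi\le(eb/D)^D$ subsets, with $n$ violation tests for each.
- Step 2 spends time $O((cb)^{D+1})$ on each of at most $2n/b$ blocks.
- Step 3 makes at most $(D+1)n$ violation tests.

A call therefore costs $O(b)^D$ time per input constraint, including $O(b/D)^D$ violation tests per input constraint.

By (2), the inputs of its at most $D+1$ recursive calls have total size at most $n/2$. Hence the inputs of all calls in the recursion have total size at most $|H|(1+\frac12+\frac14+\cdots)=2|H|$. Since $b=O(D^4\log D)$, we obtain the main result.

**Theorem 3.2** *Let $D\ge2$, and let $(H,w)$ be an LP-type problem with $n$ constraints and combinatorial dimension at most $D$. Given a unit-cost violation test and a subsystem oracle of dimension at most $D$, a basis for $H$ can be found deterministically in time*

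$$O(D)^{4D}(\log D)^D\,n .$$

*The number of violation tests is at most $O(D)^{3D}(\log D)^D\,n$.* □

**Remark.** In the usual terminology, the set $S$ of Step 2 is an $\varepsilon$-net with $\varepsilon=2/q^2$. Our proof changes how the net is built, but the net plays the same role as in [CM96] and [Cha18].

## 4 Applications

For geometric problems, the oracle can usually be obtained from the next observation, which needs no general position. It uses one textbook fact [Sch86, Theorem 8.4]: a minimal nonempty face of a polyhedron is the full solution set of some of its defining inequalities, turned into equations.

**Lemma 4.1** *Let a linear form $\ell_h$ on $R^p$ be given for every $h\in H$. The sets $\{h:\ell_h(z)>0\}$, $z\in R^p$, have a subsystem oracle of dimension $p$. For $m$ constraints, it lists at most $M=\sum_{i\le p}\binom{2m}{i}$ sets in time $O(p^3+pm)\,M$.*

**Proof:** Given $A$ of size $m$, go through all systems of at most $p$ equations of the form $\ell_h(z)=0$ or $\ell_h(z)=1$ with $h\in A$. For each solvable system, find one solution $z$ and list $\{h\in A:\ell_h(z)>0\}$. There are $M\le(3m)^p$ systems, which gives the bounds.

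Now let $P=\{h\in A:\ell_h(z_0)>0\}$ for some $z_0$. Consider the polyhedron given by $\ell_h\ge1$ for $h\in P$ and $\ell_h\le0$ for $h\in A\setminus P$. It contains a positive multiple of $z_0$, so it has a minimal nonempty face. After redundant equations are dropped, this face is the solution set of one of our systems, and each of its points yields $P$. □

**Linear programming.** We start with a *normal form*. The input is a set $H$ of halfspaces $a_h\cdot y\le\beta_h$ in $R^k$ with a common nonnegative point, and we seek the lexicographically smallest such point. Let $w(G)$ be this point for the constraints in $G$. Adding $h$ to $G$ raises the value exactly when $w(G)\notin h$, and both axioms follow.

The nonnegative points lexicographically below $w(G)$ form a convex set $K$ disjoint from $\bigcap G$. By Helly's theorem, at most $k+1$ members of $G\cup\{K\}$ already have empty intersection. One of them must be $K$, since $\bigcap G\neq\emptyset$. The others have value $w(G)$, so the combinatorial dimension is at most $k$.

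Take $D=k+1$. The values of a set of at most $D$ constraints and of all its subsets can be found in time $2^{O(k)}$ by trying all vertices. This provides the violation test. Lemma 4.1, applied to the forms $(y,\tau)\mapsto a_h\cdot y-\beta_h\tau$, provides the oracle. For a block we have $M\le(2eb/D)^D$, so Step 2 now costs only $D^{3D+o(D)}$ per constraint. The count in Section 3 then gives total time $k^{3k+o(k)}n$.

A general program, minimizing $\gamma\cdot x$ subject to $a_h\cdot x\le\beta_h$, reduces to this form. A vector of free variables can be written as $u-t(1,\dots,1)$ with $u\ge 0$ and $t\ge0$. To test a system for feasibility, subtract a new nonnegative variable from every left-hand side and make it the most significant coordinate. Its minimum is zero exactly when the system is feasible, and in that case we also get a feasible point.

If the given program is feasible, translate such a point to the origin, and test the system

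$$a_h\cdot y\le s\beta_h\quad(h\in H),\qquad \gamma\cdot y\le-1,\qquad s\ge0. \tag{3}$$

Every feasible $x$ with $\gamma\cdot x<0$ gives the solution $(y,s)=(x,1)/|\gamma\cdot x|$. So if (3) is infeasible, the origin is optimal. Otherwise find a solution of (3) with the least $s$.

- If $s=0$, the program is unbounded in the direction $y$.
- If $s>0$, no feasible point has value below $-1/s$, so $y/s$ is optimal.

We have used at most three problems in normal form, each with at most $d+3$ variables and $n+1$ constraints. This recovers the bound of Chan's first algorithm.

**Theorem 4.2** *For a linear program with $n$ constraints in $R^d$, one can find an optimal point, or report infeasibility or unboundedness, in deterministic time $d^{3d+o(d)}n$ on the real RAM.* □

**Other problems.** Theorem 3.2 has the same hypotheses as the main theorem of [CM96], so it can replace that theorem in each of its applications. These include the smallest enclosing and largest inscribed ellipsoid problems. We add nothing to the verification of the hypotheses given there.
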